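\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\CC{{\mathbb C}}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the reconstruction theorem for sparse wavelet signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Cheng and Sun that a sparse wavelet signal in any dimension can be recovered from a deterministic set of Fourier measurements of size proportional to its sparsity. The proof uses neither Prony's method nor a recursion over the levels.
\end{abstract}

\section{Introduction}

Many signals and images are well described by a few wavelet coefficients (\cite{daubechies, mallat}), while devices such as magnetic resonance scanners observe their Fourier transforms. This paper concerns the exact recovery of such a signal from measurements at finitely many frequencies fixed in advance.

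Let $D$ be an $n\times n$ integer matrix with all eigenvalues outside the closed unit disk, and put $M=|\det D|$. Let $\Psi_0=\Phi$ be a scaling vector and $\Psi_1,\ldots,\Psi_{M-1}$ be wavelet vectors for the dilation $D$, each a column of $r$ functions on $\RR^n$; see Section \ref{mra.section}. A wavelet signal with $J$ levels has the form
\begin{equation}\label{signal}
f=\sum_{(m,j)\in I}\ \sum_{k\in\ZZ^n} b_{m,j}(k)\,M^j\Psi_m(D^j\cdot-k),
\end{equation}
where the coefficients $b_{m,j}(k)\in\CC^r$ are row vectors and
$$I=\{(0,0)\}\cup\{(m,j):\ 1\le m<M,\ 0\le j<J\}.$$
The pair $(0,0)$ indexes the scaling part of $f$. Given ${\bf s}=(s_0,\ldots,s_{J-1})$, we call $f$ \emph{${\bf s}$-sparse} if each sequence $b_{m,j}$ has at most $s_j$ nonzero terms. The measurements are values of
$$\hat f(\xi)=\int_{\RR^n} f(x)e^{-ix\cdot\xi}\,dx.$$

Compressed sensing treats this problem by random sampling and $\ell^1$-minimization (\cite{adcock, alberti}). For $n=r=1$ and $D=2$, Zhang and Dragotti \cite{zhang} obtained exact recovery from deterministic samples, under a nonvanishing condition on $\widehat\Phi$, by applying Prony's method from the finest level to the coarsest. Chen, Cheng and Sun treated multiband wavelets in \cite{sampta}. In \cite[Theorem III.1]{ccs} they proved, for arbitrary $n$, $r$ and $D$, that an explicit set $\Omega$ of at most $2Mr(s_0+\cdots+s_{J-1})$ frequencies suffices. Their proof is the only one we know in this generality. It solves two families of linear systems at the finest level, invokes Prony's method, and subtracts the recovered part from the data. It then descends by induction and treats level zero separately.

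In Theorem \ref{main} we prove their result by exhibiting a single frequency in $\Omega$ that separates two given sparse signals. A point of $\Omega$ has four indices, and we choose them one after another, each so as to keep a certain quantity nonzero. Only one level is examined, and the only tool is the Vandermonde determinant. Reconstruction then amounts to taking the first sparse signal that fits the data.

The ingredients have the following sources. The sampling set and the two-scale identity \eqref{sample} are from \cite{ccs}, and the idea of starting at the finest level is from \cite{zhang}. Passing to the difference of two sparse vectors and applying the Vandermonde determinant is standard in sparse recovery (\cite{donoho}, \cite[Section 2.2]{foucart}). Our observation is that this device, applied once at the finest level of the difference, replaces both Prony's method and the induction. The resulting search is slower than the algorithm of \cite{ccs}, so in Section \ref{algorithm.section} we also verify that algorithm. The proof of the theorem does not depend on that section.

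\section{Multiresolution analysis and wavelets}\label{mra.section}

The setting is that of \cite{ccs}. Put $A=D^T$, and let $p_0,\ldots,p_{M-1}$ represent the cosets of $A\ZZ^n$ in $\ZZ^n$. Periodic will always mean $2\pi\ZZ^n$-periodic.

The vector $\Phi=(\phi_1,\ldots,\phi_r)^T$ is compactly supported, and the integer shifts of its components form a Riesz basis for the space $V_0$ of a multiresolution analysis of $L^2(\RR^n)$. There are $r\times r$ matrices $G_m$ of trigonometric polynomials such that
\begin{equation}\label{twoscale}
\widehat\Psi_m(A\eta)=G_m(\eta)\widehat\Phi(\eta),\qquad 0\le m<M.
\end{equation}
For $m=0$ this is the refinement equation, and for $m\ge1$ it defines the wavelet vectors. Both sides are continuous, so \eqref{twoscale} holds at every $\eta\in\RR^n$.

Two rank conditions belong to this setting. First, for each $\eta\in\RR^n$ a set $\Lambda(\eta)\subset\ZZ^n$ of $r$ points is fixed so that
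\begin{equation}\label{rankphi}
\widehat\Phi(\eta+2\pi\ell),\ \ell\in\Lambda(\eta),\ \text{ span }\CC^r.
\end{equation}
The existence of such sets is the usual Fourier form of the Riesz basis property \cite{jia}. They enter the definition of $\Omega$, and any choice is allowed. Second, the wavelets are required to satisfy
\begin{equation}\label{rankg}
\det G(\eta)\ne0\quad\text{for all }\eta\in\RR^n,
\end{equation}
where $G(\eta)$ is the $Mr\times Mr$ block matrix
$$G(\eta)=\big(G_m(\eta+2\pi A^{-1}p_q)\big)_{0\le m,q<M}.$$
An orthogonality relation between $G_0$ and the other $G_m$ is also assumed in \cite[(II.4)]{ccs}. We shall not need it.

For a finitely supported sequence $b$, write $\hat b(\xi)=\sum_k b(k)e^{-ik\cdot\xi}$. A sparse signal \eqref{signal} then has the Fourier transform
\begin{equation}\label{fourier}
\hat f(\xi)=\sum_{(m,j)\in I}\hat b_{m,j}(A^{-j}\xi)\,\widehat\Psi_m(A^{-j}\xi).
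\end{equation}

\section{Reconstruction of sparse wavelet signals}

Fix $h=(h_1,\ldots,h_n)\in\RR^n$. For $0\le j<J$, put
$$\Gamma_j=\{(t-s_j+1/2)h:\ t=0,1,\ldots,2s_j-1\},$$
and for $\gamma\in\Gamma_j$ and $0\le q<M$, put
$$\eta_{j,\gamma,q}=\pi A^{-j-1}\gamma+2\pi A^{-1}p_q.$$
The sampling set of \cite{ccs} is
\begin{equation}\label{omega}
\Omega=\bigcup_{j=0}^{J-1}\ \bigcup_{\gamma\in\Gamma_j}\ \bigcup_{q=0}^{M-1}
A^{j+1}\big(\eta_{j,\gamma,q}+2\pi\Lambda(\eta_{j,\gamma,q})\big).
\end{equation}
It has at most $2Mr(s_0+\cdots+s_{J-1})$ points. As in \cite{ccs}, measurements and arithmetic are exact.

\begin{theorem}\label{main}
Let $\Phi$ and $\Psi_1,\ldots,\Psi_{M-1}$ be as in Section \ref{mra.section}, and suppose that $1,h_1,\ldots,h_n$ are linearly independent over the rationals. Then every ${\bf s}$-sparse signal $f$ of the form \eqref{signal}, together with its coefficients, can be reconstructed from the values of $\hat f$ on $\Omega$.
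\end{theorem}

\begin{proof}
We first show that the measurements determine the coefficients. The difference of two ${\bf s}$-sparse expansions is $2{\bf s}$-sparse. So let $u$ be a $2{\bf s}$-sparse signal \eqref{signal} whose coefficients are not all zero. We choose the four indices of a point of $\Omega$ at which $\hat u\ne0$.

\smallskip
\emph{Choice of $j$.} Take $(\mu,j)\in I$ with $b_{\mu,j}\ne0$ and $j$ as large as possible. For $d\ge1$, \eqref{twoscale} gives
$$\widehat\Psi_m(A^d\xi)=G_m(A^{d-1}\xi)\,G_0(A^{d-2}\xi)\cdots G_0(\xi)\,\widehat\Psi_0(\xi).$$
Since $A$ has integer entries, the terms of level below $j$ in the expression \eqref{fourier} for $\hat u(A^j\xi)$, if there are any, add up to a periodic row vector times $\widehat\Psi_0(\xi)$. Hence
\begin{equation}\label{top}
\hat u(A^j\xi)=\sum_{m=0}^{M-1}c_m(\xi)\widehat\Psi_m(\xi),
\end{equation}
where the rows $c_m$ are periodic and $c_m=\hat b_{m,j}$ whenever $(m,j)\in I$.

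\smallskip
\emph{Choice of $\gamma$.} Put $\theta_k=(D^{-j}k)\cdot h$. The matrix $D^{-j}$ is rational and invertible, so by the hypothesis on $h$ the numbers $z_k=e^{-i\pi\theta_k}$, $k\in\ZZ^n$, are distinct. At $\gamma=(t-s_j+1/2)h$ we have
\begin{equation}\label{powersum}
c_\mu(\pi A^{-j}\gamma)=\sum_k\beta_kz_k^t,\qquad 0\le t<2s_j,
\end{equation}
where $\beta_k=e^{i\pi(s_j-1/2)\theta_k}b_{\mu,j}(k)$. At least one and at most $2s_j$ of the $\beta_k$ are nonzero. By the Vandermonde determinant, \eqref{powersum} is nonzero for some $\gamma\in\Gamma_j$.

\smallskip
\emph{Choice of $q$.} Write $\eta_q=\eta_{j,\gamma,q}$. The row $(c_0,\ldots,c_{M-1})(\pi A^{-j}\gamma)$ is nonzero, and by \eqref{rankg} so is its product with $G(\pi A^{-j-1}\gamma)$. The blocks of this product are
\begin{equation}\label{block}
v_q=\sum_{m=0}^{M-1}c_m(\pi A^{-j}\gamma)\,G_m(\eta_q),
\end{equation}
so $v_q\ne0$ for some $q$.

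\smallskip
\emph{Choice of $\ell$.} For $\ell\in\ZZ^n$, the point $\xi=A(\eta_q+2\pi\ell)$ is congruent to $\pi A^{-j}\gamma$ modulo $2\pi\ZZ^n$. Thus \eqref{top} and \eqref{twoscale} give
\begin{equation}\label{sample}
\hat u\big(A^{j+1}(\eta_q+2\pi\ell)\big)=v_q\,\widehat\Phi(\eta_q+2\pi\ell).
\end{equation}
By \eqref{rankphi}, this is nonzero for some $\ell\in\Lambda(\eta_q)$. We have found the required point of $\Omega$.

\smallskip
To reconstruct $f$, run through the countably many families $(S_{m,j})_{(m,j)\in I}$, where $S_{m,j}\subset\ZZ^n$ has at most $s_j$ points. For each family, fitting the measurements by coefficients supported in these sets is a finite linear system, by \eqref{fourier}. Stop at the first solvable system. One is reached, since the supports of $f$ occur in the list. By what we have just proved, its solution consists of the coefficients of $f$.
\end{proof}

The hypothesis on $h$ served only to make the numbers $z_k$ distinct. It can therefore be relaxed when the possible locations of the coefficients are restricted.

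\begin{corollary}
Let $h\in\RR^n$, and let $E_0,\ldots,E_{J-1}\subset\ZZ^n$ be known sets such that $k\mapsto e^{-i\pi(D^{-j}k)\cdot h}$ is one-to-one on $E_j$ for each $j$. Then the conclusion of Theorem \ref{main} holds for the class of ${\bf s}$-sparse signals with each $b_{m,j}$ supported in $E_j$.
\end{corollary}

\begin{proof}
Differences of such sequences are again supported in $E_j$. The proof above applies, with the search restricted to $S_{m,j}\subset E_j$.
\end{proof}

For $n=1$, the choice $E_j=\ZZ\cap D^j[a,b)$ with $0<(b-a)h\le2$ gives \cite[Corollary III.2]{ccs}. For $n\ge2$, the condition $0<(b-a)(h_1+\cdots+h_n)\le2$ stated in the arXiv version of that corollary is not sufficient by itself. Indeed, take $n=2$, $[a,b)=[0,2)$ and $h=(1/2,1/2)$. The two coordinates of each point of $\Omega$ then agree modulo $2\pi$, so the shifts of $\phi_1$ by $(1,0)$ and by $(0,1)$ have the same measurements.

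\section{Algorithm and an example}\label{algorithm.section}

The search in the proof looks for all locations jointly. The algorithm of \cite{ccs} looks for them one at a time, using Prony's annihilating polynomial (\cite{foucart, plonka}). We record it here, with the classical verification of Prony's step, to show that it follows from the same identities. Note that \eqref{top}--\eqref{sample} hold for any sparse signal $u$ with no level above $j$, and for any $(\mu,j)\in I$.

\smallskip
\noindent{\bf Algorithm 1.} Start with the measurements of $u=f$. For $j=J-1,\ldots,0$, do the following.
\begin{itemize}
\item[1.] For each $\gamma\in\Gamma_j$, substitute \eqref{block} into \eqref{sample}, where $0\le q<M$ and $\ell\in\Lambda(\eta_q)$. Solve these $Mr$ equations for the row $(c_0,\ldots,c_{M-1})(\pi A^{-j}\gamma)$.
\item[2.] For each $\mu$ with $(\mu,j)\in I$, let $y_0,\ldots,y_{2s_j-1}$ be the values \eqref{powersum}. Find a nonzero scalar polynomial $Q(z)=\sum_{\nu=0}^{s_j}Q_\nu z^\nu$ of least degree with
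\begin{equation}\label{annihilate}
\sum_{\nu=0}^{s_j}Q_\nu\,y_{t+\nu}=0,\qquad 0\le t<s_j.
\end{equation}
Identify each root of $Q$ as some $z_k$ by running through $\ZZ^n$. Solve \eqref{powersum} for $b_{\mu,j}$, supported on these $k$.
\item[3.] Subtract the contribution of level $j$ in \eqref{fourier} from the measurements.
\end{itemize}

\smallskip
The square system in step 1 is nonsingular, because the choices of $q$ and $\ell$ show that a nonzero row produces a nonzero measurement. In step 2, let $K$ be the support of $b_{\mu,j}$. Equation \eqref{annihilate} reads
$$\sum_{k\in K}\beta_kQ(z_k)z_k^t=0,\qquad 0\le t<s_j.$$
As $K$ has at most $s_j$ points, the Vandermonde determinant shows that this holds exactly when $Q(z_k)=0$ for all $k\in K$. So $Q$ is a constant multiple of $\prod_{k\in K}(z-z_k)$. Its roots give $K$, and the Vandermonde system \eqref{powersum} gives the coefficients. After step 3 the data are those of the part of $f$ below level $j$. Hence the algorithm recovers $f$.

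As an example, take the Haar system: $n=r=1$, $D=2$, $\Phi=\chi_{[0,1)}$, $p_q=q$ and $G_m(\eta)=(1+(-1)^me^{-i\eta})/2$. For irrational $h$, no $\eta_q$ lies in $2\pi\ZZ$, so we may take $\Lambda(\eta_q)=\{0\}$. Level $j$ contributes to $\Omega$ the frequencies $\pi\gamma$ and $\pi\gamma+2^{j+1}\pi$, $\gamma\in\Gamma_j$. With $v_q=\hat u(2^{j+1}\eta_q)/\widehat\Phi(\eta_q)$, step 1 becomes
$$c_m(2^{-j}\pi\gamma)=\tfrac12\big(v_0+v_1+(-1)^me^{i\eta_0}(v_0-v_1)\big),\quad m=0,1.$$

\section{Conclusion}

Two different sparse wavelet signals are already separated by the measurements assigned to the finest level at which they differ. This fact alone yields the reconstruction theorem of \cite{ccs}, for the same sampling set and for every dimension, dilation and multiplicity. The argument needs the rows of $G(\eta)$ to be independent, which fails for redundant systems such as framelets. It therefore does not address the question raised in \cite{ccs} for those systems.

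\begin{thebibliography}{99}

\bibitem{daubechies} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{mallat} S. Mallat, \emph{A Wavelet Tour of Signal Processing}, Academic Press, 1999.

\bibitem{adcock} B. Adcock, A. C. Hansen, C. Poon and B. Roman, Breaking the coherence barrier: a new theory for compressed sensing, \emph{Forum Math. Sigma}, {\bf 5}(2017), e4.

\bibitem{alberti} G. S. Alberti, A. Felisi and I. G\"uleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020, 2026.

\bibitem{zhang} Y. Zhang and P. L. Dragotti, On the reconstruction of wavelet-sparse signals from partial Fourier information, \emph{IEEE Signal Process. Lett.}, {\bf 22}(2015), 1234--1238.

\bibitem{sampta} Y. Chen, C. Cheng and Q. Sun, Reconstruction of sparse multiband wavelet signals from Fourier measurements, \emph{Proc. International Conference on Sampling Theory and Applications (SampTA)}, 2015, 78--81.

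\bibitem{ccs} Y. Chen, C. Cheng and Q. Sun, Reconstruction of sparse wavelet signals from partial Fourier measurements, \emph{IEEE Signal Process. Lett.}, {\bf 22}(2015), 2299--2303. Statement and equation numbers refer to arXiv:1506.01871.

\bibitem{donoho} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, \emph{Proc. Natl. Acad. Sci. USA}, {\bf 100}(2003), 2197--2202.

\bibitem{foucart} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{jia} R.-Q. Jia and C. A. Micchelli, Using the refinement equations for the construction of pre-wavelets II: powers of two, in \emph{Curves and Surfaces}, Academic Press, 1991, 209--246.

\bibitem{plonka} G. Plonka and M. Tasche, Prony methods for recovery of structured functions, \emph{GAMM-Mitt.}, {\bf 37}(2014), 239--258.

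\end{thebibliography}

\end{document}
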